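# Block Kaczmarz Partitions from Row Correlations: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several block Kaczmarz methods, including the mean shift method of Liao, Lu and Yin, choose their blocks from the correlation coefficients of the rows, which discard the signs of the inner products. We determine how well any such rule can do in the worst case. Let $A$ have $m$ unit rows and $\|A\|^2\le L$, where $2\le L\le\sqrt m$. Fix $0<\varepsilon<1/10$ and let $m$ be large. To bring every block Gram matrix within $\varepsilon$ of the identity, the best randomized rule needs $\Theta(L\varepsilon^{-2}\ln m/\ln\ln m)$ blocks and the best deterministic rule needs $\Theta(\sqrt{mL}/\varepsilon)$. With the signs, $O(L\varepsilon^{-2})$ blocks are known to suffice. The randomized bound is attained by a one-pass algorithm that needs no incoherence assumption. With about $\|A\|^2$ blocks, its partition lets randomized block Kaczmarz halve the expected squared error of a consistent system in $O(\kappa^2\sqrt{\ln m/\ln\ln m})$ iterations, where $\kappa$ is the condition number. For infinitely many $m$, no correlation rule with that many balanced blocks improves this dependence on $m$, however the block is selected at each iteration.

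**Keywords:** consistent linear system; block Kaczmarz method; row correlation; row paving; Kadison–Singer problem

**MSC:** 65F10; 15A60; 60B20; 68W20

## 1. Introduction

We consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

and its least-norm solution $x_*=A^\dagger b$. Throughout, $A$ is *standardized*: its rows $A^1,\dots,A^m$ have unit length.

The Kaczmarz method [1] and its randomized form [2] enforce one equation at a time. Block methods [3] fix a partition $\mathcal T=\{\tau_1,\dots,\tau_p\}$ of the rows and iterate

$$x_{k+1}=x_k+A_\tau^\dagger(b_\tau-A_\tau x_k), \tag{2}$$

where $\tau$ is a block or a subset of one. The randomized block Kaczmarz method (RBK) of Needell and Tropp [4] draws the block uniformly, and the GRBK method of Liu and Gu [5] favors large residuals. Two relevant parameters of the partition are

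$$\beta(\mathcal T)=\max_{\tau\in\mathcal T}\|A_\tau\|^2,\qquad \varepsilon(\mathcal T)=\max_{\tau\in\mathcal T}\|A_\tau A_\tau^T-I\| .$$

The first enters the convergence rate. The second bounds the first, since $\beta\le1+\varepsilon$, and controls the conditioning of the subproblems in (2).

Liao, Lu and Yin [6] proposed a block Kaczmarz–Motzkin method (BKMS) whose partition is computed from the correlation coefficients

$$\mu_{il}=|A^i(A^l)^T| .$$

They apply mean shift clustering to the row indices and the correlations with one reference row, and they leave the search for a better criterion to future work. Absolute inner products also drive the graph partitioning of Torun, Manguoglu and Aykanat [7] and the analysis of cluster-based blocks by Li, Mo and Ye [8]. This suggests the following question. *How good can a partition be if it is computed, by any method at all, from the numbers $\mu_{il}$ alone?*

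The two extremes are understood. Let $\|A\|^2\le L$. If the signs are available, the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [9] gives $\lceil L\rceil$ blocks with $\beta\le4$. Paving each of them by the theorem of Ravichandran and Srivastava [10] gives $O(L\varepsilon^{-2})$ blocks with $\varepsilon(\mathcal T)\le\varepsilon$. Polynomial-time algorithms for Kadison–Singer partitions were recently found [11–13], and they use the signed data.

If the matrix is not inspected at all, a random partition into $p\ge L$ blocks has $\beta=O(\ln m)$. It achieves $\varepsilon(\mathcal T)\le\varepsilon$ with $O(L\varepsilon^{-2}\ln m)$ blocks under the incoherence assumption $\mu_{il}=O(\varepsilon/\ln m)$ for $i\ne l$; see [4, Section 3] and [14,15]. Between the extremes, Berman, Halpern, Kaftal and Weiss [16] paved matrices with nonnegative entries, where there are no signs to lose. We know of no earlier treatment of the general question.

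Our answer is summarized below. The table gives the number of blocks needed to guarantee $\varepsilon(\mathcal T)\le\varepsilon$ with probability at least $1/2$, for fixed $0<\varepsilon<1/10$, $2\le L\le\sqrt m$ and large $m$.

| Information used | Number of blocks | Source |
|---|---|---|
| Correlations with one row, as in [6] | more than $m/5$ ($m$ even) | Example 1 |
| All correlations, deterministic rule | $\Theta(\sqrt{mL}/\varepsilon)$ | Corollary 2 |
| All correlations, randomized rule | $\Theta(L\varepsilon^{-2}\ln m/\ln\ln m)$ | Corollary 2 |
| Signed inner products | $O(L\varepsilon^{-2})$ | [9,10] |

The algorithm behind the third line removes the incoherence assumption from the random paving bound and saves a factor $\ln\ln m$. With $\lceil L\rceil$ blocks it gives $\beta=O(\sqrt{\ln m/\ln\ln m})$. We also show that, for balanced blocks, this last factor appears in actual worst-case iteration counts.

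Section 2 recalls the block methods and the tools we use. Section 3 gives the partitioning algorithms and their analysis. Section 4 constructs the examples that prove the lower bounds, and Section 5 concludes.

## 2. Block Kaczmarz Methods and Auxiliary Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}(A)$ for the smallest positive singular value, and $\kappa=\|A\|/\sigma_{\min}(A)$. Further, $[m]=\{1,\dots,m\}$, and $J_\nu$ is the $\nu\times\nu$ matrix of ones. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

Let $\mathcal A(m,L)$ be the class of standardized matrices with $m$ rows and $\|A\|^2\le L$. For $A$ in this class and $G=AA^T$,

$$\sum_{l=1}^m\mu_{il}^2=(G^2)_{ii}\le L . \tag{3}$$

Every partition satisfies $\varepsilon(\mathcal T)\le L$. Every positive semidefinite matrix with unit diagonal is the Gram matrix of a standardized matrix, so our examples are specified by their Gram matrices.

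**Definition 1.** Given $m$, $L$ and $p$, a *correlation rule* assigns to each array $(\mu_{il})$ a probability distribution on the partitions of $[m]$ into at most $p$ blocks. It is *deterministic* if each distribution is a point mass. Its computational cost is not restricted.

### 2.1. The RBK and BKMS Iterations

Given a partition and $\eta\in(0,1]$, BKMS selects the block with the largest residual norm. Within that block it keeps the rows whose squared residual is at least $\eta$ times the largest one, and applies (2) to them. The following estimate uses the argument of [4, Lemma 2.2].

**Lemma 1.** *Let $\mathcal T$ have at most $p$ blocks of at most $\alpha$ rows each, let $\beta=\beta(\mathcal T)$, and let $x_0\in\operatorname{range}(A^T)$. Each iteration multiplies $\|x_k-x_*\|^2$ by at most*

$$1-\frac{\sigma_{\min}^2(A)}{\beta p}\quad\text{(RBK, in expectation)},\qquad 1-\frac{\sigma_{\min}^2(A)}{\beta p\,(1+\eta(\alpha-1))}\quad\text{(BKMS)}.$$

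**Proof.** The error $\Delta=x_k-x_*$ lies in $\operatorname{range}(A^T)$. A step on a subset $S$ of a block lowers $\|\Delta\|^2$ by $\|A_S^\dagger A_S\Delta\|^2\ge\|A_S\Delta\|^2/\beta$. The average of $\|A_\tau\Delta\|^2$ over the blocks, and hence the maximum, is at least $\sigma_{\min}^2(A)\|\Delta\|^2/p$. In BKMS, each discarded squared residual is less than $\eta$ times one that is kept. Hence $\|A_\tau\Delta\|^2\le(1+\eta(\alpha-1))\|A_S\Delta\|^2$. ∎

### 2.2. Three Known Estimates

**Lemma 2** ([9, Corollary 1.5]). *Every $A\in\mathcal A(m,L)$ has a partition into at most $p$ blocks with $\beta(\mathcal T)\le(1+\sqrt{L/p})^2$.*

This is the cited result applied to the rows of $A/\sqrt L$, completed to a Parseval frame by short vectors.

**Lemma 3** (matrix Chernoff bound for adapted sequences [17]). *Let $X_1,X_2,\dots$ be a finite sequence of positive semidefinite $m\times m$ matrices, adapted to a filtration $(\mathcal F_j)$, with $\|X_j\|\le R$. Put $W=\sum_j\mathbb E[X_j\mid\mathcal F_{j-1}]$. For $0<w<y$,*

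$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge yR\ \text{ and }\ \|W\|\le wR\Big)\le m\,(ew/y)^y .$$

**Lemma 4.** *The strictly lower triangular part of an $m\times m$ matrix $M$ has norm at most $\lceil\log_2m\rceil\,\|M\|$.*

**Proof.** Group the positions $(i,l)$ with $i>l$ by the leading binary digit in which $i-1$ and $l-1$ differ. Each group is a direct sum of submatrices of $M$ on disjoint rows and columns. ∎

## 3. Partitions Computed from Row Correlations

### 3.1. A Randomized One-Pass Partition

The algorithm sends each row to a block with which it is weakly correlated, but leaves the choice among such blocks to chance.

**Algorithm 1** Random assignment to weakly correlated blocks

**Input:** the coefficients $\mu_{il}$ and an integer $p\ge2$.
**Output:** a partition $\mathcal T$ with at most $p$ blocks.

1. Set $\tau_1=\dots=\tau_p=\emptyset$ and $s=\lceil p/2\rceil$. Draw a uniformly random ordering $\pi$ of $[m]$.
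2. For $j=1,\dots,m$, with $i=\pi(j)$:
   - compute the load $\sum_{l\in\tau}\mu_{il}^2$ of each of the $p$ blocks $\tau$;
   - take the $s$ blocks of smallest load as *candidates*, breaking ties by index;
   - add $i$ to a candidate chosen uniformly at random.

Given the coefficients, the cost is $O(m^2+mp)$ operations.

**Theorem 1.** *Let $m\ge3$, $2\le p\le m$, $L\le4p$ and $A\in\mathcal A(m,L)$. With probability at least $1-m^{-2}$, the output of Algorithm 1 satisfies*

$$\varepsilon(\mathcal T)\le C\sqrt{\frac Lp\cdot\frac{\ln m}{\ln\ln m}} . \tag{4}$$

*With probability at least $1-pe^{-2m/p}$, every block has at most $6m/p$ rows.*

**Proof.** Put $q=2/p$ and $R=qL\le8$. By (3), every candidate has load at most $L/(p-s+1)\le R$. Each candidate is chosen with probability $1/s\le q$. Set

$$\lambda=\ln m>1,\qquad y=\frac{10^6\lambda}{\ln\lambda},\qquad z=5\lambda^{3/4},\qquad B=100\lambda^2e^{\lambda^{1/4}},$$

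and let $m_1=\lfloor m/B\rfloor$ and $m_0=m-m_1$.

*Step 1: reduction to a positive semidefinite sum.* Fix one block, and let $\tau(j)$ be its content after $j$ steps. Let $\xi_j$ be the indicator that row $\pi(j)$ joins it. With $e_l$ the coordinate vectors of $\mathbb R^m$, define

$$h_j(i)=\sum_{l\in\tau(j-1)}G_{il}e_l,\qquad h_j=h_j(\pi(j)),\qquad Y_j=\sum_{\nu\le j}\xi_\nu h_\nu h_\nu^T .$$

The load of the block at step $j$ is $\|h_j\|^2$, so $\xi_j\|h_j\|^2\le R$. The matrix $S_j=\sum_{\nu\le j}\xi_\nu e_{\pi(\nu)}h_\nu^T$ satisfies $S_j^TS_j=Y_j$. Moreover, $S_j+S_j^T$ is $A_{\tau(j)}A_{\tau(j)}^T-I$, padded with zeros. Therefore

$$\|A_{\tau(j)}A_{\tau(j)}^T-I\|\le2\|Y_j\|^{1/2}. \tag{5}$$

In particular, $\|Y_j\|<yR$ implies $\|A_{\tau(j)}\|^2\le\beta_0:=1+2\sqrt{yR}\le7\sqrt y$. We will show that $\mathbb P(\|Y_m\|\ge yR)\le3m^{-4}$.

*Step 2: the last $m_1$ rows.* We realize the random choices as follows. Draw a uniform ordering $\sigma$ of $[m]$ and an independent uniform $m_1$-subset $Z$. Let $\pi$ list $[m]\setminus Z$ and then $Z$, each in the order $\sigma$. By symmetry, $\pi$ is uniform.

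Draw also independent uniform variables $\omega_i\in[0,1]$. Row $i$ joins the fixed block exactly when that block is a candidate and $\omega_i\le1/s$. Otherwise it joins one of the other candidates, chosen uniformly with fresh randomness. This reproduces the law of Algorithm 1, and

$$\tau(m)\subseteq\{i:\omega_i\le q\}. \tag{6}$$

Let $U_{il}=G_{il}$ if $l$ precedes $i$ in $\sigma$, and $U_{il}=0$ otherwise. Lemma 4 gives $\|U\|\le2\lambda L$. By (3), the columns of $U$ satisfy $\|u_l\|^2\le L$. Consider the event

$$\mathcal E=\Big\{\Big\|\sum_{l\in Z,\ \omega_l\le q}u_lu_l^T\Big\|\ge zL\Big\}.$$

Condition on $\sigma$. The event $\mathcal E$ is increasing in $Z$, and a binomial variable with integer mean reaches its mean with probability at least $1/2$. Hence $\mathbb P(\mathcal E)$ is at most twice the corresponding probability when each index belongs to $Z$ independently with probability $m_1/m\le1/B$.

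In that model the summands are independent, and their expected sum has norm at most $(q/B)\|U\|^2\le(32\lambda^2/B)L$. Since $32e\lambda^2/(Bz)\le e^{-\lambda^{1/4}}$, Lemma 3 gives

$$\mathbb P(\mathcal E)\le2m\,e^{-z\lambda^{1/4}}=2m^{-4}. \tag{7}$$

*Step 3: the conditional expectations.* For $j<m_0$, let $\mathcal F_j$ be generated by $\pi(1),\dots,\pi(j)$ and the blocks assigned to these rows. For $j\ge m_0$, let $\mathcal F_j$ contain, in addition, the whole ordering $\pi$. Put

$$X_j=\xi_jh_jh_j^T\,\mathbf 1\{\|Y_{j-1}\|<yR\}.$$

These matrices are adapted and have norm at most $R$. If $\|Y_m\|\ge yR$, then $\|\sum_jX_j\|\ge yR$.

For $j\le m_0$, the row $\pi(j)$ is conditionally uniform among the $m-j+1$ unplaced rows. Thus

$$\mathbb E[X_j\mid\mathcal F_{j-1}]\preceq\frac{q\,\mathbf 1\{\|Y_{j-1}\|<yR\}}{m-j+1}\sum_{i=1}^mh_j(i)h_j(i)^T .$$

The last sum is $A_{\tau(j-1)}A^TAA_{\tau(j-1)}^T$, padded with zeros. Its norm is at most $L\beta_0$ when the indicator is nonzero. These steps therefore contribute at most

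$$R\beta_0\sum_{i=m_1+1}^m\frac1i\le R\beta_0(1+\ln B)$$

to the norm of $W=\sum_j\mathbb E[X_j\mid\mathcal F_{j-1}]$.

For $j>m_0$, we have $\mathbb E[X_j\mid\mathcal F_{j-1}]\preceq q\,h_jh_j^T$. All these conditional expectations vanish if $\|Y_{m_0}\|\ge yR$, so suppose that $\|Y_{m_0}\|<yR$. Let $D_1$ and $D_2$ be the coordinate projections onto $\tau(m_0)$ and $\tau(m)\cap Z$. Since $\pi$ and $\sigma$ order $Z$ in the same way, $h_j^T$ is row $\pi(j)$ of $GD_1+UD_2$.

We have $\|GD_1\|^2\le L\beta_0$. Outside $\mathcal E$, (6) gives $\|UD_2\|^2\le zL$. The steps $j>m_0$ then contribute at most $q(2L\beta_0+2zL)$ to $\|W\|$. Altogether, outside $\mathcal E$,

$$\|W\|\le wR,\qquad w:=\beta_0(3+\ln B)+2z .$$

*Step 4: conclusion.* Since $3+\ln B\le17\lambda^{1/4}$, we have $w\le119\lambda^{1/4}\sqrt y+10\lambda^{3/4}$. Using $\ln\lambda\le8\lambda^{1/8}$, we obtain

$$\frac wy\le\lambda^{-1/8}\Big(119\sqrt{8\cdot10^{-6}}+80\cdot10^{-6}\Big)\le\frac{\lambda^{-1/8}}e .$$

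Lemma 3 and (7) now give

$$\mathbb P(\|Y_m\|\ge yR)\le2m^{-4}+m\lambda^{-y/8}\le3m^{-4}.$$

A union bound over the $p\le m$ blocks, together with (5), proves (4).

Finally, by (6), the size of a block is dominated by a binomial variable with mean $2m/p$. It exceeds $6m/p$ with probability at most $(e^2/27)^{2m/p}\le e^{-2m/p}$. ∎

**Remark 1.** The random ordering prevents the logarithmic loss of Lemma 4 from entering the estimate of $W$. Oswald and Zhou [18] used random reordering against the same loss in the analysis of SOR-type methods.

Combining Theorem 1 and Lemma 1 gives the following convergence result.

**Corollary 1.** *Let $m\ge3$, $2\le p\le m$ and $\|A\|^2/4\le p\le2\|A\|^2$, and let $x_0\in\operatorname{range}(A^T)$. With probability at least $1-m^{-2}$, the partition of Algorithm 1 gives the convergence factor*

$$1-\frac c{\kappa^2}\sqrt{\frac{\ln\ln m}{\ln m}} .$$

*This holds for RBK in expectation, and for BKMS whenever $\eta\le1/\max_\tau|\tau|$.*

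### 3.2. A Deterministic Partition

The next bound follows from the local minimization argument of [16,19]. Section 4 shows that it has the best possible order among deterministic rules.

**Theorem 2.** *Let $A\in\mathcal A(m,L)$. Let $\mathcal T$ minimize $\sum_\tau\sum_{i,l\in\tau,\,i\ne l}\mu_{il}$ among the partitions with at most $p$ blocks. Then $\varepsilon(\mathcal T)\le\sqrt{mL}/p$.*

**Proof.** Moving one row to another block, possibly an empty one, cannot lower the sum. Hence, for $i\in\tau$, (3) and the Cauchy–Schwarz inequality give

$$\sum_{l\in\tau\setminus\{i\}}\mu_{il}\le\frac1p\sum_{l\ne i}\mu_{il}\le\frac{\sqrt{mL}}p .$$

Gershgorin's theorem completes the proof. ∎

## 4. Extremal Examples and Lower Bounds

This section has three parts. Example 1 treats rules that use a single reference row. Example 2 gives the lower bounds on $\beta(\mathcal T)$ and $\varepsilon(\mathcal T)$. Example 3 gives the lower bound on the number of iterations. Bourgain and Tzafriri [14] used many copies of a small configuration to defeat random partitions. Here the configurations must also be invisible in the correlations.

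**Example 1** (one reference row). Let $m$ be even. Let the rows of $A$ be $m/2$ orthonormal vectors, each taken twice, in uniformly random order. Then $\|A\|^2=2$.

The correlations with one row reveal one equal pair, and the other $m-2$ rows remain uniformly matched. Fix a partition into at most $p$ blocks that is based on this information. While $\nu\ge2p$ rows have unknown partners, reveal the partner of one of them, taken from a block that contains at least $\nu/p$ of them. The partner lies in the same block with probability at least $(\nu/p-1)/(\nu-1)\ge1/(2p)$.

Thus no block contains an equal pair with probability at most $e^{1/2-m/(4p)}$, which is less than $1/2$ for $p\le m/5$. For such $p$, every rule of this kind, including the criterion of [6], has an input on which $\varepsilon(\mathcal T)\ge1$ with probability greater than $1/2$.

**Example 2** (equal correlations with a hidden positive block). Let $\mathbb F$ be the field with $r$ elements, where $r\ge2$ is a power of two. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Choose $\Lambda\subseteq\mathbb F$ with $|\Lambda|=\ell\ge1$. For $(g,u,v)\in\Lambda\times\mathbb F\times\mathbb F$, define a vector in $\mathbb R^{\mathbb F\times\mathbb F}$ by

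$$\varphi_{g,u,v}(x,z)=r^{-1/2}\chi(vx)\,\mathbf 1\{z=u+gx\}.$$

For fixed $g$ these vectors form an orthonormal basis. Vectors with different $g$ have inner product $\pm1/r$, because their supporting lines meet in exactly one point. These are the mutually unbiased bases of Wocjan and Beth [20]. Let $V$ have these vectors as rows and put $M=VV^T$. Then $V^TV=\ell I$, so $\|M\|=\ell$.

The zeros of $M$ would reveal the bases, so we fill them in. Define

$$H_{(u,v),(u',v')}=r^{-1}\chi\big((u+u')(v+v')\big).$$

This matrix is symmetric with diagonal $1/r$. Orthogonality of characters gives $H^2=I$, so $0\preceq I+H\preceq2I$. Put

$$\Gamma=\frac r{2r+1}\big(M+I_\ell\otimes(I+H)\big).$$

The matrix $\Gamma$ has order $\ell r^2$, and the following properties hold.

- It is positive semidefinite with unit diagonal, and $\|\Gamma\|\le(\ell+2)/2\le3\ell/2$.
- Every off-diagonal entry has modulus $1/(2r+1)$.
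- Its entries on $K=\{(g,0,v):g\in\Lambda,\ v\in\mathbb F\}$, a set of size $\ell r$, are all positive.

For the last property, lines with $u=0$ and different slopes meet at $x=0$, and $H$ is positive when $u=u'$.

**Lemma 5.** *Let $2\le L\le4p$ and $t=p/L$. Let $k\ge2$ be an integer with $N=\lfloor m/(11kp)\rfloor\ge1$. There is a random matrix $A\in\mathcal A(m,L)$ with nonrandom coefficients $\mu_{il}$ such that, for every fixed partition $\mathcal T$ into at most $p$ blocks,*

$$\mathbb P\Big(\beta(\mathcal T)\ge1+\tfrac1{20}\min\{L,\sqrt{k/t}\}\Big)\ge1-\exp\big(-N(11\sqrt{kt})^{-k}\big).$$

**Proof.** Let $r$ be the smallest power of two with $r^2\ge4kt$. Then $r\ge2$, $r^2\ge k$ and $r^2<16kt$. Set

$$\ell=\min\{r,\lfloor2L/3\rfloor\},\qquad\nu=\lfloor2L/(3\ell)\rfloor .$$

Then $L/3\le\ell\nu\le2L/3$. Hence $\Gamma\otimes J_\nu$ has norm at most $L$, and its order $\ell\nu r^2$ lies between $kp$ and $11kp$.

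Let $\Gamma_1,\dots,\Gamma_N$ be copies of $\Gamma$ whose indices are permuted independently and uniformly. Let $G$ be the direct sum of the matrices $\Gamma_j\otimes J_\nu$, padded to order $m$ with an identity matrix. The moduli of the entries of $G$ do not depend on the permutations.

Put $k'=\min\{k,\ell r\}$. Then $k'\ge2$. Also $k'\ge\min\{k,Lr/3\}$, because $\ell\ge\min\{r,L/3\}$ and $r^2\ge k$.

Each copy has at least $kp$ rows, so we can fix $k'$ of them that lie in one block. They correspond to $d\le k'$ distinct indices of $\Gamma_j$. These all belong to the permuted set $K$ with probability

$$\binom{\ell r}{d}\Big/\binom{\ell r^2}{d}\ge(er)^{-d}\ge(11\sqrt{kt})^{-k}.$$

In that event, the $k'$ rows have pairwise inner products at least $1/(2r+1)$. Testing their Gram matrix on the vector of ones gives

$$\beta(\mathcal T)-1\ge\frac{k'-1}{2r+1}\ge\frac{k'}{5r}\ge\min\Big\{\frac{\sqrt{k/t}}{20},\frac L{15}\Big\}.$$

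These events are independent for the $N$ copies, which proves the lemma. ∎

**Theorem 3.** *Let $2\le L\le4p$.*

*(a) Suppose $p\le m/22$. For every deterministic correlation rule there is an $A\in\mathcal A(m,L)$ with*

$$\varepsilon(\mathcal T)\ge\beta(\mathcal T)-1\ge\frac1{20}\min\Big\{L,\frac{\sqrt{mL}}{5p}\Big\}.$$

*(b) Fix $a\ge1$ and $0<\theta<1$. Let $m$ be sufficiently large in terms of $a$ and $\theta$, and let $p\le\min\{m^\theta,L(\ln m)^a\}$. For every correlation rule there is an $A\in\mathcal A(m,L)$ such that, with probability at least $3/4$,*

$$\varepsilon(\mathcal T)\ge\beta(\mathcal T)-1\ge\frac1{20}\min\Big\{L,\ c\sqrt{\frac Lp\cdot\frac{\ln m}{\ln\ln m}}\Big\},$$

*where $c>0$ depends only on $a$ and $\theta$.*

**Proof.** The matrix in Lemma 5 has nonrandom correlations, so the output of a correlation rule is independent of it.

For (a), take $k=\lfloor m/(11p)\rfloor$. Then $k\ge2$ and $k\ge m/(22p)$. The probability in Lemma 5 is positive, so some realization of $A$ has the required property.

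For (b), let $\lambda=\ln m$ and

$$k=\Big\lfloor\frac{(1-\theta)\lambda}{2(a+1)\ln\lambda}\Big\rfloor .$$

For large $m$, we have $2\le k\le\lambda$ and $11\sqrt{kt}\le\lambda^{a+1}$. Thus $(11\sqrt{kt})^k\le m^{(1-\theta)/2}$, while $N\ge\lfloor m^{1-\theta}/(11\lambda)\rfloor$. The probability in Lemma 5 therefore tends to one. Average over the randomness of the rule, and then fix a suitable realization of $A$. ∎

In view of the trivial bound $\varepsilon(\mathcal T)\le L$, Theorems 1 and 2 have the optimal order throughout the respective ranges of Theorem 3.

**Corollary 2.** *Fix $0<\varepsilon<1/10$. Let $m$ be sufficiently large in terms of $\varepsilon$, and let $2\le L\le\sqrt m$. Consider the least $p$ for which some correlation rule guarantees $\varepsilon(\mathcal T)\le\varepsilon$ with probability at least $1/2$ for every $A\in\mathcal A(m,L)$. Up to absolute constant factors, it equals*

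$$\frac L{\varepsilon^2}\cdot\frac{\ln m}{\ln\ln m}.$$

*For deterministic rules, it equals $\sqrt{mL}/\varepsilon$ up to absolute constant factors.*

**Proof.** The upper bounds follow from Theorems 1 and 2. For the lower bounds, let $p$ be the integer part of a sufficiently small absolute constant times the stated quantity. For large $m$, Theorem 3 applies, with $a=1$ and $\theta=2/3$ in part (b). Since $L/20\ge1/10$, its lower bounds exceed $\varepsilon$. A rule with fewer blocks is also a rule with at most $p$ blocks. ∎

**Example 3** (a hidden invariant direction). Take $\Lambda=\mathbb F$ in Example 2, and fill the zeros of $M$ differently:

$$\Gamma'=\frac r{r+1}\Big(M+\frac1rI_r\otimes J_{r^2}\Big).$$

This construction is similar to that of Steiner equiangular tight frames [21]. The matrix $\Gamma'$ has order $r^3$ and unit diagonal, and all its off-diagonal entries have modulus $1/(r+1)$. We can write

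$$\Gamma'=\frac{r^2}{r+1}(P+Q),\qquad P=\frac Mr,\quad Q=\frac{I_r\otimes J_{r^2}}{r^2},$$

where $P$ and $Q$ are orthogonal projections of ranks $r^2$ and $r$.

For each $g$, the sum $\sum_{u,v}\varphi_{g,u,v}$ equals $\sqrt r\,\mathbf 1\{x=0\}$, which has inner product one with every row of $V$. Hence $PQ=J_{r^3}/r^3$. This is symmetric, so $P$ and $Q$ commute. The nonzero eigenvalues of $\Gamma'$ therefore lie in $\{r^2/(r+1),\,2r^2/(r+1)\}$, and its rank is at most $r^2+r$.

Finally, let $f(g,u,v)=\chi(v)\mathbf 1\{u=g\}$. This is $\sqrt r$ times column $(1,0)$ of $V$, so $Pf=f$. Also $Qf=0$, because $\sum_v\chi(v)=0$. Thus

$$\Gamma'f=\frac{r^2}{r+1}f,\qquad|\operatorname{supp}f|=r^2 . \tag{8}$$

**Theorem 4.** *For every power of two $p\ge2$, there is an $m$ with*

$$c\sqrt{\ln m/\ln\ln m}\le p\le C\sqrt{\ln m/\ln\ln m}$$

*and the following property. For every correlation rule with at most $p$ blocks, there is an $A\in\mathcal A(m,4p)$ with $\sigma_{\min}^2(A)\ge8p/5$ and $\kappa^2\le2$ for which both statements below hold.*

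*(a) With probability at least $3/4$, either some block of the rule's partition has more than $6m/p$ rows, or there is a nonzero $b\in\operatorname{range}(A)$ such that*

$$\|x-x_*\|^2\ge\Big(1-\frac{24k}p\Big)\|x_*\|^2$$

*for every $k$ and every $x$ in the span of the rows of $k$ blocks.*

*(b) Some partition into at most $p$ blocks, each with at most $6m/p$ rows, gives RBK a convergence factor of at most $5/6$ for every consistent right-hand side and every $x_0\in\operatorname{range}(A^T)$.*

**Proof.** Put

$$r=2p,\qquad N=4p\big\lceil(er)^{r^2}\ln(4p)\big\rceil,\qquad m=Nr^3 .$$

Then $\ln m$ has order $p^2\ln p$, which gives the stated relation between $p$ and $m$. Let $G$ be the direct sum of $N$ copies of $\Gamma'$, with indices permuted independently and uniformly. Its nonzero eigenvalues lie in $[8p/5,4p]$, with ratios at most two. Its correlations are nonrandom.

(a) Fix a partition with at most $p$ blocks, each having at most $6m/p$ rows. Call a pair consisting of a block and a copy *rich* if they share at least $r^2$ rows. The pairs that are not rich account for at most $Npr^2=m/2$ rows.

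Call a block *good* if it belongs to at least $N/(4p)$ rich pairs. The rich pairs of the other blocks account for at most $p\cdot\frac N{4p}\cdot r^3=m/4$ rows. Hence the good blocks contain at least $m/4$ rows, and their number $d$ is at least $p/24$.

In a rich pair, the block contains the whole support of that copy's vector $f$ with probability at least

$$\binom{r^3}{r^2}^{-1}\ge(er)^{-r^2}.$$

For a fixed block, these events are independent across copies. A good block thus contains no such support with probability at most $1/(4p)$. With probability at least $3/4$, every good block $\tau$ contains the support of the vector $f_\tau$ of some copy. Distinct blocks necessarily use distinct copies.

Extend $f_\tau$ by zero and put $x_\tau=A^Tf_\tau/\|A^Tf_\tau\|$. By (8), $Ax_\tau$ is a multiple of $f_\tau$. Hence $x_\tau$ is orthogonal to every row outside $\tau$. The $d$ vectors $x_\tau$ are orthonormal and lie in $\operatorname{range}(A^T)$.

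Take $x_*=\sum_\tau x_\tau$ and $b=Ax_*$. A vector $x$ in the span of $k$ blocks is orthogonal to at least $d-k$ of the $x_\tau$. Therefore

$$\|x-x_*\|^2\ge d-k\ge(1-24k/p)\|x_*\|^2 .$$

The rule's partition is independent of the permutations. We may therefore average over the rule and fix a realization of $A$ for which (a) holds.

(b) For every realization, Lemma 2 with $L=4p$ gives a partition with $\beta\le9$. Its blocks satisfy

$$|\tau|=\|A_\tau\|_F^2\le9\operatorname{rank}(A)\le9N(r^2+r)\le6m/p .$$

By Lemma 1, the RBK factor is at most $1-8/45<5/6$. ∎

**Remark 2.** Started from $x_0=0$, RBK, GRBK and BKMS keep $x_k$ in the span of at most $k$ blocks. So do their variants with other step sizes or with momentum. On the systems in Theorem 4(a), they all need at least $p/48$ iterations to halve the squared error. This matches Corollary 1 up to a constant. With the partition in Theorem 4(b), four RBK iterations halve the expected squared error.

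## 5. Conclusions

We have determined, up to constant factors, the worst-case quality of row partitions computed from correlation coefficients. For fixed small accuracy and $2\le L\le\sqrt m$, randomized rules need a factor of order $\ln m/\ln\ln m$ more blocks than the Kadison–Singer bound, and deterministic rules need order $\sqrt{mL}/\varepsilon$ blocks. With about $\|A\|^2$ balanced blocks, the loss in iteration count is of order $\sqrt{\ln m/\ln\ln m}$. Algorithm 1 attains both randomized bounds. These are worst-case statements, with unoptimized constants, and clustering may still be useful on particular matrices.

The randomized upper and lower bounds are shown to match only when $p\le m^\theta$ and $p/L$ is at most a fixed power of $\ln m$. When $p/L$ is a fixed positive power of $m$, Lemma 5 gives only a bound of order $\sqrt{L/p}$. We do not know whether a correlation rule can attain that order. It would also be useful to reach the guarantee of Theorem 1 without computing all the correlations.
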